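# Locally restricted measurements on random states: an elementary proof that data hiding is generic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho,\sigma$ be independent, uniformly distributed states on $\mathbf C^d\otimes\mathbf C^d$, with $d\ge2$. Aubrun and Lancien proved that, except with probability exponentially small in $d$, the best bias in distinguishing them is of order $1$ for PPT measurements, and of order $1/\sqrt d$ for separable, LOCC and one-way LOCC measurements. We give a short, self-contained proof of this theorem, with explicit constants. The measurements are built directly from $\rho-\sigma$, and the probabilistic input consists of two elementary integrals and a union bound. The same argument shows that, for independent uniform states on $(\mathbf C^d)^{\otimes k}$, the typical PPT bias is bounded below uniformly in $d,k\ge2$.

## 1. Introduction

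How well can two distant observers tell two random quantum states apart? The distinguishability norms of Matthews, Wehner and Winter [1] make this question precise. The main theorem of Aubrun and Lancien [2, Theorem 2] answers it for uniformly distributed states on $\mathbf C^d\otimes\mathbf C^d$: PPT measurements lose only a constant factor against unrestricted ones, while separable and LOCC measurements lose a factor of order $\sqrt d$. The purpose of this paper is to prove that theorem by elementary means.

### 1.1. Where does the factor $\sqrt d$ come from?

The only earlier proof known to us is that of [2] (see also [3, Chapter 7]). It first estimates the volumes and mean widths of the dual unit balls of the norms. This uses the Urysohn, Milman–Pajor, Rogers–Shephard and Santaló inequalities, the mean width of the set of separable states [4], and the volume of a projective tensor product. It then transfers these estimates to $\rho-\sigma$ through random matrix bounds, majorization and concentration on spheres.

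We work with $\Delta=\rho-\sigma$ throughout. Three deterministic inequalities (Section 3) reduce the theorem to a lower bound on $\|\Delta\|_2$ and to upper bounds on the expectation values of $\Delta$ and of its partial transpose. All the upper bounds come from one estimate (Section 4): for $1\le m\le d^2/2$, testing $\Delta$ against $e^{O(m)}$ fixed operators of Hilbert–Schmidt norm one typically gives values $O(\sqrt m/d^3)$. A net of product vectors needs $m$ of order $d$, and a net of all vectors needs $m$ of order $d^2$. This accounts for the factor $\sqrt d$.

No result of [2] or [4] is used. Apart from linear algebra and calculus, we need only two textbook facts, whose proofs are recalled in the Appendix. Earlier sources of the individual ideas are credited where they appear.

### 1.2. More than two parties

Section 5, which is not needed for the main proof, treats $(\mathbf C^d)^{\otimes k}$. We recover the multipartite theorem of [2], and remove the dependence on $k$ from its PPT lower bound. This settles the PPT half of the question about many small subsystems raised in [2, Section 7.4].

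### 1.3. Notation

The trace, Hilbert–Schmidt and operator norms are written $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The states on $\mathbf C^n$ form a convex set $\mathcal D$ of dimension $n^2-1$, and *uniform* refers to normalized Lebesgue measure on $\mathcal D$. Partial transposition on the first factor is written $\Gamma$. It permutes matrix entries, so it preserves $\|\cdot\|_2$, and it satisfies $\mathrm{Tr}(AB^\Gamma)=\mathrm{Tr}(A^\Gamma B)$.

## 2. Distinguishing random states: the setting and the theorem

### 2.1. Classes of measurements

A POVM is a finite family of positive semidefinite operators summing to $\mathrm{Id}$. For a class $\mathbf M$ of POVMs and a Hermitian operator $\Delta$, set
$$\|\Delta\|_{\mathbf M}=\sup_{(M_j)\in\mathbf M}\ \sum_j|\mathrm{Tr}\,M_j\Delta| .$$
We consider the following classes on $\mathbf C^d\otimes\mathbf C^d$.

- $\mathbf{LOCC}^\to$ consists of the POVMs $(M_i\otimes N_{ij})_{i,j}$, where $(M_i)_i$ and each $(N_{ij})_j$ are POVMs on $\mathbf C^d$.
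- $\mathbf{LOCC}$ consists of the POVMs obtained from finitely many rounds of local operations and classical communication.
- $\mathbf{SEP}$ consists of the POVMs $(M_j\otimes N_j)_j$ with $M_j,N_j\ge0$.
- $\mathbf{PPT}$ consists of the POVMs $(M_j)_j$ with $M_j^\Gamma\ge0$ for all $j$.
- $\mathbf{ALL}$ consists of all POVMs.

Each class is contained in the next, so the norms increase along the list. For states $\rho,\sigma$ we have $\|\rho-\sigma\|_{\mathbf{ALL}}\le2$, because $|\mathrm{Tr}\,M_j(\rho-\sigma)|\le\mathrm{Tr}\,M_j(\rho+\sigma)$.

### 2.2. Typical performance of each class

Here is [2, Theorem 2], with explicit constants that we have not optimized. The case $d=1$, where there is only one state, is necessarily excluded.

**Theorem 1.** *Let $d\ge2$, and let $\rho,\sigma$ be independent uniform states on $\mathbf C^d\otimes\mathbf C^d$. With probability greater than $1-e^{-2d}$,*
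$$\frac1{320}\le\|\rho-\sigma\|_{\mathbf{PPT}}\le\|\rho-\sigma\|_{\mathbf{ALL}}\le2,$$
$$\frac1{1344\sqrt d}\le\|\rho-\sigma\|_{\mathbf{LOCC}^\to}\le\|\rho-\sigma\|_{\mathbf{LOCC}}\le\|\rho-\sigma\|_{\mathbf{SEP}}\le\frac{56}{\sqrt d}.$$

The proof involves two parameters of a Hermitian operator $\Delta$:
$$\kappa(\Delta)=\max\big(\|\Delta\|_\infty,\|\Delta^\Gamma\|_\infty\big),\qquad h(\Delta)=\max_{x,y}|\langle x\otimes y|\Delta|x\otimes y\rangle|,$$
where $x,y$ range over the unit vectors of $\mathbf C^d$.

## 3. Three inequalities valid for every Hermitian operator

**Proposition 1.** *Every Hermitian operator $\Delta$ on $\mathbf C^d\otimes\mathbf C^d$ satisfies*

*(a)* $\ \|\Delta\|_2^2\le\kappa(\Delta)\,\|\Delta\|_{\mathbf{PPT}}$,

*(b)* $\ \|\Delta\|_{\mathbf{SEP}}\le d^2\,h(\Delta)$,

*(c)* $\ \|\Delta\|_2^2\le(d+1)\,h(\Delta)\,\|\Delta\|_{\mathbf{LOCC}^\to}$.

Inequalities (a) and (b) are standard consequences of the definitions. The reduction to rank-one operators in (b) is also used in [2, Section 4]. Random local measurements give worst-case lower bounds in [1], and Li [5] uses, for the same purpose, a Haar-random basis on one side and its second moment, as we do in (c). For the random states of Theorem 1 those worst-case bounds are only of order $1/d$. Keeping track of $h(\Delta)$ is what yields the correct order.

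### 3.1. (a) A PPT measurement

We may assume $\Delta\ne0$. The operators $M_\pm=\frac12(\mathrm{Id}\pm\Delta/\kappa(\Delta))$ and their partial transposes are positive semidefinite, so $(M_+,M_-)$ is a PPT POVM. Hence
$$\|\Delta\|_{\mathbf{PPT}}\ge\mathrm{Tr}\,(M_+-M_-)\Delta=\|\Delta\|_2^2/\kappa(\Delta).\qquad\square$$

### 3.2. (b) A bound on all separable measurements

If $M,N\ge0$, diagonalizing both gives $|\mathrm{Tr}\,(M\otimes N)\Delta|\le h(\Delta)\,\mathrm{Tr}(M\otimes N)$. Now sum over the elements of a separable POVM, whose traces add up to $d^2$. $\square$

### 3.3. (c) A one-way measurement

Write $\Delta=\sum_{a,b}T_{ab}\otimes|a\rangle\langle b|$. For a unit vector $x\in\mathbf C^d$, let $\Delta_x$ be the Hermitian matrix with entries $\langle x|T_{ab}|x\rangle$. Then $\langle y|\Delta_x|y\rangle=\langle x\otimes y|\Delta|x\otimes y\rangle$, so $\|\Delta_x\|_\infty\le h(\Delta)$.

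Let the first party measure in an orthonormal basis $(x_i)$. On outcome $i$, let the second party measure in an eigenbasis of $\Delta_{x_i}$. This one-way POVM achieves the value $\sum_i\|\Delta_{x_i}\|_1$. Therefore
$$\sum_{i=1}^d\|\Delta_{x_i}\|_2^2\le h(\Delta)\sum_{i=1}^d\|\Delta_{x_i}\|_1\le h(\Delta)\,\|\Delta\|_{\mathbf{LOCC}^\to}.\tag{1}$$
Now average over a Haar-random basis. Each $x_i$ is uniform on the sphere, so Fact A.2 gives
$$\mathbf E\sum_{i=1}^d\|\Delta_{x_i}\|_2^2\ \ge\ d\sum_{a,b}\frac{\|T_{ab}\|_2^2}{d(d+1)}=\frac{\|\Delta\|_2^2}{d+1}.\tag{2}$$
Together, (1) and (2) prove (c). $\square$

## 4. The difference of two random states

### 4.1. Two estimates, and the proof of the theorem

In both lemmas, $n\ge2$ and $\Delta=\rho-\sigma$, where $\rho,\sigma$ are independent uniform states on $\mathbf C^n$.

**Lemma 1.** *With probability at least $1-2^{1-n^2}$, we have $\|\Delta\|_1\ge1/4$, and hence $\|\Delta\|_2^2\ge1/(16n)$.*

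**Lemma 2.** *Let $0<m\le n/2$, and let $\mathcal F$ be a fixed family of at most $e^{9m}$ Hermitian operators of Hilbert–Schmidt norm $1$. With probability at least $1-2e^{-3m}$,*
$$\max_{B\in\mathcal F}|\mathrm{Tr}\,B\Delta|\le14\sqrt m/n^{3/2}.$$

We first deduce the theorem. Nets of product vectors are a familiar tool in this subject; see [4] and [6]. Sharp asymptotics for the operator norm of a partially transposed random state were obtained in [7] by the moment method, but a net suffices here.

**Proof of Theorem 1.** Put $n=d^2$, and note that $d\le n/2$. Let $\mathcal N_p$ be the net in the unit sphere of $\mathbf C^p$ given by Fact A.1. It has at most $9^{2p}\le e^{9p/2}$ points.

Apply Lemma 2 with $m=d$ to the operators $|x\otimes y\rangle\langle x\otimes y|$, where $x,y\in\mathcal N_d$. Using Fact A.1 once in each tensor factor, we get
$$h(\Delta)\le4\max_{x,y\in\mathcal N_d}|\langle x\otimes y|\Delta|x\otimes y\rangle|\le56\,d^{-5/2}.$$
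Next apply Lemma 2 with $m=n/2$, first to the operators $|z\rangle\langle z|$ and then to the operators $|z\rangle\langle z|^\Gamma$, where $z\in\mathcal N_n$. By Fact A.1,
$$\kappa(\Delta)\le2\cdot\frac{14}{\sqrt2\,n}\le\frac{20}{d^2}.$$
Finally, Lemma 1 gives $\|\Delta\|_2^2\ge1/(16d^2)$. The probability that any of these estimates fails is at most
$$6e^{-3d}+2^{1-d^4}\le7e^{-3d}<e^{-2d}.$$
When they all hold, Proposition 1 gives
$$\|\Delta\|_{\mathbf{PPT}}\ge\frac1{320},\qquad\|\Delta\|_{\mathbf{SEP}}\le\frac{56}{\sqrt d},\qquad\|\Delta\|_{\mathbf{LOCC}^\to}\ge\frac{\sqrt d}{896(d+1)}\ge\frac1{1344\sqrt d}.$$
The remaining inequalities were noted in Section 2.1. $\square$

### 4.2. Proof that two random states are far apart

The limit of $\|\Delta\|_1$ as $n\to\infty$ is computed in [8] using free probability. For our cruder bound, valid for every $n$, we use a simplified form of Rogers and Shephard's argument for difference bodies [9].

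**Proof of Lemma 1.** Let $q=n^2-1$. On the $q$-dimensional space of traceless Hermitian matrices, $\Delta$ has density
$$f(X)=\frac{\mathrm{vol}(\mathcal D\cap(\mathcal D+X))}{\mathrm{vol}(\mathcal D)^2}\le\frac1{\mathrm{vol}(\mathcal D)}.$$
Let $K$ be the trace-norm unit ball of this space. If $X\in K$, its positive and negative parts $X_\pm$ have a common trace $t\le1/2$. For every state $\tau$, the operators $X_++(1-t)\tau$ and $X_-+(1-t)\tau$ are states with difference $X$. Thus $\mathcal D\cap(\mathcal D+X)$ contains $X_++(1-t)\mathcal D$, and so $f\ge2^{-q}/\mathrm{vol}(\mathcal D)$ on $K$.

Since $\int f=1$, it follows that $\mathrm{vol}(K)\le2^q\,\mathrm{vol}(\mathcal D)$. Hence
$$\mathbf P\big(\|\Delta\|_1\le1/4\big)\le\frac{4^{-q}\,\mathrm{vol}(K)}{\mathrm{vol}(\mathcal D)}\le2^{-q}.$$
The bound on $\|\Delta\|_2$ follows from $\|\Delta\|_1^2\le n\|\Delta\|_2^2$. $\square$

### 4.3. Proof that expectation values are small

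This is Chernoff's method, applied with the classical Laplace transform of the complex Wishart distribution [10]. The link between that distribution and uniform states is described in [11]. We derive directly the one identity we need.

**Proof of Lemma 2.** We claim that, for every positive definite $A$,
$$\mathbf E\,(\mathrm{Tr}\,A\rho)^{-n^2}=(\det A)^{-n}.\tag{3}$$
To see this, compute $I(A)=\int_{W\ge0}e^{-\mathrm{Tr}\,AW}\,dW$ in two ways, where $dW$ is Lebesgue measure on Hermitian matrices.

First, write $W=t\tau$ with $t>0$ and $\tau\in\mathcal D$. Then $dW$ is proportional to $t^{n^2-1}\,dt\,d\tau$. Integrating over $t$ gives $I(A)=\gamma_n\,\mathbf E\,(\mathrm{Tr}\,A\rho)^{-n^2}$, where $\gamma_n\in(0,\infty)$ does not depend on $A$. In particular $\gamma_n=I(\mathrm{Id})$.

Second, let $a_1,\dots,a_n$ be the eigenvalues of $A$. In an eigenbasis of $A$, the map $W\mapsto A^{1/2}WA^{1/2}$ multiplies $W_{ij}$ by $\sqrt{a_ia_j}$. Its Jacobian is therefore $\prod_ia_i\prod_{i<j}a_ia_j=(\det A)^n$. It maps the positive cone onto itself, so $I(A)=(\det A)^{-n}I(\mathrm{Id})$. This proves (3).

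Now fix $B\in\mathcal F$ and put $\lambda=\sqrt{m/n}\le1/\sqrt2$. Both $\mathrm{Id}-\lambda B$ and $\mathrm{Id}+\lambda B$ are positive definite. Using independence, the inequality $e^u\le(1-u)^{-1}$ for $u<1$, and (3), we obtain
$$\begin{aligned}\mathbf E\,e^{n^2\lambda\,\mathrm{Tr}\,B\Delta}&\le\mathbf E\,(1-\lambda\,\mathrm{Tr}\,B\rho)^{-n^2}\ \mathbf E\,(1+\lambda\,\mathrm{Tr}\,B\sigma)^{-n^2}\\&=\det(\mathrm{Id}-\lambda^2B^2)^{-n}\ \le\ e^{2n\lambda^2\,\mathrm{Tr}\,B^2}=e^{2m}.\end{aligned}$$
The last inequality uses $(1-u)^{-1}\le e^{2u}$ for $0\le u\le1/2$. By Markov's inequality,
$$\mathbf P\big(\mathrm{Tr}\,B\Delta>14\sqrt m/n^{3/2}\big)=\mathbf P\big(n^2\lambda\,\mathrm{Tr}\,B\Delta>14m\big)\le e^{-12m}.$$
The same holds for $-B$, and a union bound over $\mathcal F$ finishes the proof. $\square$

The proof of Theorem 1 is now complete.

## 5. Application to multipartite data hiding

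On $(\mathbf C^d)^{\otimes k}$, we consider three classes.

- In $\mathbf{PPT}_{d,k}$, each element stays positive semidefinite under transposition of any subset of the factors.
- In $\mathbf{SEP}_{d,k}$, each element is a tensor product of $k$ positive semidefinite operators.
- In $\mathbf{LOCC}^\to_{d,k}$, the first $k-1$ parties measure locally, and the last party chooses a POVM after learning their outcomes.

**Theorem 2.** *Let $d,k\ge2$ and $n=d^k$. Let $\rho,\sigma$ be independent uniform states on $(\mathbf C^d)^{\otimes k}$.*

*(i) With probability at least $1-e^{-n/2}$, we have $\|\rho-\sigma\|_{\mathbf{PPT}_{d,k}}\ge1/320$.*

*(ii) There are constants $c_k,C_k>0$, depending only on $k$, such that with probability at least $1-e^{-2d}$,*
$$c_k\,d^{-(k-1)/2}\le\|\rho-\sigma\|_{\mathbf{LOCC}^\to_{d,k}}\le\|\rho-\sigma\|_{\mathbf{SEP}_{d,k}}\le C_k\,d^{-(k-1)/2}.$$

The PPT and separable bounds appear in [2, Section 6.2] with constants depending on $k$. Part (i) also covers, for instance, a growing number of qubits.

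**Proof.** Let $\Delta=\rho-\sigma$.

(i) Redefine $\kappa(\Delta)$ as the largest operator norm among the $2^k\le n$ partial transposes of $\Delta$. Proposition 1(a) holds with the same proof. Apply Lemma 2 with $m=n/2$ once for each partial transposition, as in Section 4.1, and apply Lemma 1. This gives $\kappa(\Delta)\le20/n$ and $\|\Delta\|_2^2\ge1/(16n)$, except with probability at most $2ne^{-3n/2}+2^{1-n^2}$. Since $n\ge4$, this is at most $e^{-n/2}$.

(ii) Redefine $h(\Delta)$ using products of $k$ unit vectors. The argument of Section 3.2 gives $\|\Delta\|_{\mathbf{SEP}_{d,k}}\le n\,h(\Delta)$. Inequality (2) holds whatever the dimension of the second factor. Applying it successively to the first $k-1$ parties, with independent random bases, and arguing as in (1), we get
$$\|\Delta\|_2^2\le(d+1)^{k-1}h(\Delta)\,\|\Delta\|_{\mathbf{LOCC}^\to_{d,k}}.$$
Apply Lemma 2 with $m=kd/2\le n/2$ to the projectors onto products of $k$ vectors from $\mathcal N_d$. Using Fact A.1 in each factor gives $h(\Delta)\le C_k\sqrt d/n^{3/2}$, where $C_k=14\cdot2^k\sqrt{k/2}$. Together with Lemma 1 and $d+1\le3d/2$, this proves (ii) with $c_k=(2/3)^{k-1}/(16C_k)$. The failure probability is at most $2e^{-3d}+2^{1-n^2}<e^{-2d}$. $\square$

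## 6. Further remarks and questions

### 6.1. What about volumes?

The volume radius estimates of [2, Theorem 4] are of interest in their own right. Our argument bypasses them and does not reprove them.

### 6.2. How do separable measurements perform on many small subsystems?

The ratio $C_k/c_k$ in Theorem 2(ii) grows exponentially with $k$. The argument above therefore does not determine the typical order of the separable norm when $d$ is fixed and $k\to\infty$.

## Appendix A. Two classical facts about the sphere

**Fact A.1.** *There is a set $\mathcal N_p$ of at most $9^{2p}$ unit vectors in $\mathbf C^p$ such that every Hermitian $T$ satisfies $\|T\|_\infty\le2\max_{x\in\mathcal N_p}|\langle x|T|x\rangle|$.*

**Proof.** Take a maximal $1/4$-separated subset of the sphere. The open balls of radius $1/8$ around its points are disjoint and lie in a ball of radius $9/8$ in $\mathbf R^{2p}$, which bounds its size. Choose a unit vector $v$ with $|\langle v|T|v\rangle|=\|T\|_\infty$, and a point $x\in\mathcal N_p$ within distance $1/4$ of $v$. Then $|\langle v|T|v\rangle-\langle x|T|x\rangle|\le\|T\|_\infty/2$. $\square$

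**Fact A.2.** *If $x$ is uniform on the unit sphere of $\mathbf C^d$, then every complex $d\times d$ matrix $T$ satisfies*
$$\mathbf E\,|\langle x|T|x\rangle|^2=\frac{\|T\|_2^2+|\mathrm{Tr}\,T|^2}{d(d+1)}.$$

**Proof.** The state $\mathbf E\,|x\rangle\langle x|^{\otimes2}$ is supported on the symmetric subspace and commutes with $U\otimes U$ for every unitary $U$. These operators act irreducibly on that subspace. By Schur's lemma, the state equals $(\mathrm{Id}+F)/(d(d+1))$, where $F$ swaps the two factors. Take the trace against $T\otimes T^\dagger$. $\square$
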